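# High-order Barrier Functions: How Small Can the Degree Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Shaw Cortez and Dimarogonas define high-order barrier functions (HOBFs) with arbitrary extended class $\mathcal K$ gains in place of linear ones. This paper determines how far that freedom can lower the degree of an HOBF. We consider a Hurwitz linear system on $\mathbb R^n$ with an observable affine constraint that holds strictly at the origin. If a complex mode has damping ratio $\zeta$, linear gains need degree at least $\pi/\arcsin\zeta$. With polynomial gains of any fixed polynomial degree, the required degree still tends to infinity as $\zeta\to0$. Our main result is that suitable smooth gains remove the dependence on the spectrum: degree $O(n^3)$ always suffices for a compact safe set, while degree $n+1$ is necessary for one. For uniformly damped oscillators with fixed frequencies, a bounded degree and a safe set of fixed size can be kept as the damping vanishes. The gains are highly oscillatory, and the result is one of existence.

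## I. Introduction

A barrier function certifies that trajectories never leave a prescribed set. Zeroing barrier functions [2] do so through an inequality on the first derivative of the constraint. When that inequality fails, one can differentiate repeatedly, add a monotone gain at each step, and intersect the resulting constraints. The gains are linear in [3], [4], of class $\mathcal K$ in [5], and of extended class $\mathcal K$ in the formulation of Tan, Shaw Cortez and Dimarogonas [1]. For an autonomous system, the number of differentiations in [1, Definition 2] is free. It is called the *degree*, and it measures the length of the certificate.

Sum-of-squares methods for verifying such certificates and computing their gains appear in [6], [7]. The polynomial degree needed by Lyapunov certificates is studied in [8]. The closest result on the degree of an HOBF is classical. With linear dynamics and linear gains, an affine constraint produces an invariant polyhedron. By a bound going back to Dmitriev and Dynkin [9], such a polyhedron needs many facets when a mode is lightly damped (see also [10]). To our knowledge, it was not known whether nonlinear gains face a similar obstruction.

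For Hurwitz linear systems with an observable affine constraint that is strict at the origin, the contributions are as follows.

1. A compact safe set requires degree at least $n+1$. The damping obstruction extends from linear gains to polynomial gains of any fixed polynomial degree (Proposition 1).
2. With general smooth gains, the obstruction disappears. Degree $O(n^3)$, with an absolute constant, suffices for every such system. The safe set can approximate any sufficiently small strict Lyapunov ellipsoid to any accuracy (Theorem 1).
3. For uniformly damped oscillators with fixed frequencies, the safe set need not shrink as the damping vanishes (Corollary 1).

Kolmogorov's superposition theorem [11] and the networks of Maiorov and Pinkus [12] are earlier instances of a bounded number of complicated univariate functions replacing many simple ones. Those constructions do not apply here, since an HOBF carries only one scalar from step to step and every intermediate function is a constraint. We instead store a Lyapunov function in the amplitude of a tiny, fast oscillation, using a geometric-optics expansion (cf. [13]). A fixed number of further steps recovers a level set of that amplitude.

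*Notation*: We write $Lg=\frac{\partial g}{\partial x}Ax$. For functions depending on a large parameter $\omega$, $\rho=O^*(\omega^{-s})$ means that every partial derivative of order $l\ge0$ is $O(\omega^{l-s})$, uniformly on the compact set under consideration.

## II. The degree of a high-order barrier function

Throughout, we consider
$$\dot x=Ax,\qquad h(x)=1-c^\top x,\qquad x\in\mathbb R^n, \tag{1}$$
where $A$ is Hurwitz and $(A,c^\top)$ is observable. A *gain* is a sufficiently differentiable, strictly increasing function $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$. Given gains $\alpha_1,\dots,\alpha_r$, set
$$\psi_0=h,\qquad \psi_k=L\psi_{k-1}+\alpha_k(\psi_{k-1}),\qquad \mathscr C=\{\psi_0\ge0,\dots,\psi_{r-1}\ge0\}. \tag{2}$$

**Definition 1** ([1]). The function $h$ is an *HOBF of degree $r$* if, for some gains, $\psi_r\ge0$ on an open set containing $\mathscr C$.

In that case $\mathscr C$ is forward invariant, and it is asymptotically stable if it is compact [1, Propositions 1 and 3]. Since every $\psi_k(0)$ is positive, the origin is interior to $\mathscr C$. The *damping ratio* of a nonreal eigenvalue $\lambda$ is $\zeta=-\operatorname{Re}\lambda/|\lambda|$.

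**Proposition 1.** *Let $h$ be an HOBF of degree $r$ for (1).*

1. *If $\mathscr C$ is compact, then $r\ge n+1$.*
2. *If the gains are linear, then $r\ge\pi/\arcsin\zeta$ for every damping ratio $\zeta$ of $A$.*
3. *If the gains are polynomials of degree at most $m$, every damping ratio is at least a positive number depending only on $r$ and $m$.*

*Proof.* 1) If $h\ge0$ and $Lh=\dots=L^{r-1}h=0$ at $x$, then $\psi_k(x)=\alpha_k\circ\dots\circ\alpha_1(h(x))\ge0$ for $k<r$. For $r\le n$, these points include a ray.

2) This is the classical polygon argument. Identify the invariant plane of $\lambda$ with $\mathbb C$, so that $\dot z=\lambda z$ and $\operatorname{Im}\lambda>0$. By observability, a trajectory starting far from $0$ violates $h\ge0$ within one revolution. Hence $\mathscr C$ meets the plane in a bounded polygon with $r'\le r$ edges.

Put $\beta=\arcsin\zeta$, and measure the polar angle $\varphi$ on an edge from its outward normal. Invariance requires $\varphi\ge-\beta$. Along an edge subtending an angle $\Delta$, the change of $\log|z|$ is therefore at least $J(\Delta)=\int_{-\beta}^{\Delta-\beta}\tan\varphi\,d\varphi$. These changes sum to zero and $J$ is convex. Thus $J(2\pi/r')\le0$, that is, $2\pi/r'\le2\beta$.

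3) Suppose there is a sequence of examples with $\zeta\to0$. Restrict to the invariant plane and rescale time so that $\dot z=(i-\epsilon)z$ with $\epsilon\to0$. Scale $z$ so that the largest centered disc in $\mathscr C$ is the unit disc. There are points outside $\mathscr C$ arbitrarily near the unit circle, and their backward orbits remain outside $\mathscr C$. So on every ray, some $\psi_k$ with $k<r$ vanishes at radius $1+o(1)$.

The $\psi_k$ are polynomials of bounded degree. We claim that, along a subsequence, each $\psi_k-\psi_k(0)$, scaled to unit norm, converges to a polynomial $U_k$ that is nonconstant on the unit circle. This is clear for $k=0$. If it holds for $k$, a multiple of $\psi_{k+1}-\psi_{k+1}(0)$ converges along a subsequence to $a\,\partial_\varphi U_k+Q(U_k)$, where $Q$ is a polynomial, $Q(0)=0$ and $(a,Q)\ne(0,0)$. If $a=0$, this limit is nonconstant on the circle. If $a\neq0$, its constancy would make $U_k$ a nonconstant periodic solution of a scalar autonomous equation, which is impossible. This proves the claim.

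Along a further subsequence, each normalized $\psi_k$ tends to a nontrivial combination of $1$ and $U_k$. These limits have only finitely many zeros on the circle, a contradiction. ∎

## III. Chains, carriers and cuts

### A. Hiding a carrier in the gains

**Definition 2** (Chain). A *chain* is a finite sequence of functions, called its *members*, of the form
$$g_0=h,\qquad g_{j+1}=\tau_jLg_j+\beta_j(g_j),$$
where $\tau_j\ge0$, $\beta_j\in C^\infty(\mathbb R)$ and $\beta_j'\ge0$. It is *strict* if all $\tau_j$ and $\beta_j'$ are positive. It is *based* if all $\beta_j(0)=0$.

A *test function* at $g_j$ is $u=\pm g_j+u_0$ with $u_0$ constant. A *ridge sum* with $t$ terms is $F=\sum_{i\in I}a_i(g_i)$, where $|I|=t$ and the $a_i$ are smooth. It *follows* $g_j$ if $\min I\ge j$.

Dividing $g_j$ by $\tau_0\cdots\tau_{j-1}$ turns a strict based chain into a sequence (2) with smooth gains.

When we modify a chain, its old members keep their names, as do the functions formed from them. A change is *slight* if it can be made arbitrarily small in $C^2$ on a prescribed compact set. Every chain can be made strict by a slight change: in each non-strict step, replace $\tau_j$ by $\tau_j+\epsilon$ and $\beta_j(s)$ by $\beta_j(s)+\epsilon s$.

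**Lemma 1.** *Consider a chain with last member $g$, a test function $u$ at $g_j$, and a ridge sum $F$ with $t$ terms that follows $g_j$. There is an even integer $d$, depending only on $j$, $t$ and the length of the chain, with the following property.*

*Let $\phi:\mathbb R\to\mathbb R$ be smooth and bounded, with each derivative bounded. For all large $\omega$, one can add at most $2t+7$ steps after $g_j$, changing the old members slightly, so that the last member becomes*
$$\tilde g+\sum_{l=0}^d\omega^{-l}b_l\,\phi^{(d-l)}(\omega\tilde u)+O^*(\omega^{-5}),\qquad b_0=e^{\tilde F}(L\tilde u)^d. \tag{3}$$
*Here $\tilde g,\tilde u,\tilde F,b_l$ are smooth and independent of $\omega$, and the first three differ slightly from $g,u,F$. A based chain remains based. If all members were positive on a given compact set, all members of the new chain can be taken positive there.*

*Proof.* First make the chain strict. We may assume that the functions $a_i$ in $F$ are bounded. Define the diffeomorphism $\chi_i$ by $\chi_i'=e^{a_i}$ and $\chi_i(0)=0$. After each $g_i$, $i\in I$, insert the two steps
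$$g_i\ \longmapsto\ \chi_i(g_i)\ \longmapsto\ \epsilon L\chi_i(g_i)+g_i .$$
The first has $\tau=0$ and the second has $\beta=\chi_i^{-1}$. Append five or six steps $1+\epsilon L$, so that the number $d$ of steps after $g_j$ with $\tau>0$ is even. Fix $\epsilon$ small. This gives $\tilde u$, $\tilde F$ and the last member $\tilde g$.

Immediately after $g_j$, now insert
$$g_j\longmapsto g_j+\mu\,\omega^{-d}\big[\phi(\omega\tilde u)-\phi(\omega u_0)\big],$$
where $1/\mu$ is the product of the $d$ subsequent positive $\tau$'s. For large $\omega$, this map is increasing, and it fixes zero.

Let $e$ be the resulting perturbation of a later member. After $l$ differentiating steps, $e=O^*(\omega^{l-d})$. All old members and all subsequent nonlinear steps occur at $l\le d-5$, so the old members change slightly. A nonlinear step differs from its linearization $e\mapsto\tau Le+\beta'e$ by $O^*(\omega^{2(l-d)})$. The remaining differentiations increase this error to at most $O^*(\omega^{-5})$.

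The composed linearization is a differential operator of order $d$ in $L$, with leading coefficient $\mu^{-1}\prod_{i}\chi_i'(g_i)=\mu^{-1}e^{\tilde F}$. Applying it to the inserted perturbation gives (3), since the subtracted constant contributes only $O^*(\omega^{-d})$.

All added steps are based. Each added member either has the sign of the preceding member or is close to an old member. ∎

The two inserted steps almost cancel on the slow signal, but they multiply the fast one by a factor proportional to $e^{a_i}$.

We will twice use the case $\phi=\cos$, followed by five more steps $\omega^{-1}L$. These steps suppress $\tilde g$ and leave the last member
$$y=\operatorname{Re}\big(Ze^{i\omega\tilde u}\big)+O^*(\omega^{-5}). \tag{4}$$
Here $Z$ is a polynomial in $1/\omega$ with smooth coefficients, and its constant coefficient has modulus $e^{\tilde F}|L\tilde u|^{d+5}$.

### B. Turning pieces of level sets into constraints

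**Lemma 2.** *There is an absolute odd integer $N$ such that, for every $d\ge1$, some $\phi$ as in Lemma 1 and some $s_0,\eta>0$ satisfy:*

1. *$-2e^s\le\phi^{(d+j)}(s)\le-e^s/2$ for $s\le-s_0$ and $0\le j\le N$;*
2. *$\min_{0\le j\le N}(\pm1)^j\phi^{(d+j)}(s)\le-\eta$ for $s\ge-s_0$ and either sign.*

*Proof.* Let $w(s)=(e^{2s}\cos s-e^s)/(1+e^{2s})$. Together with its derivatives, $w$ equals $-e^s+O(e^{2s})$ at $-\infty$ and $\cos s+O(e^{-s})$ at $+\infty$.

Pringsheim's theorem states that a power series with nonnegative coefficients and finite radius $R$ is singular at $R$ [14, Theorem IV.6]. If $(\pm1)^jw^{(j)}(s)\ge0$ for all $j$, the Taylor series of $t\mapsto w(s\pm t)$ would therefore converge everywhere. Its sum would be constant or unbounded, and $w$ is neither. So for each $s$ and each sign, some $j$ gives a negative value.

For very negative $s$, $j=0$ works. For large $s$, some $j\le3$ gives a value below $-1/2$. Compactness now provides $N,s_0,\eta$ such that both properties hold with $w^{(j)}$ in place of $\phi^{(d+j)}$.

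Integrate $w$ from $-\infty$ a total of $d$ times. At $+\infty$, the result is a bounded function plus a polynomial $Q$ of degree less than $d$. Subtract $Q(s)\vartheta(s/T)$, where $\vartheta$ is smooth, vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. This makes the function and each derivative bounded. It changes the derivatives of orders $d,\dots,d+N$ only on $[T,2T]$, and by $O(1/T)$. Take $T$ large and halve $\eta$. ∎

**Definition 3** (Cutter). A *cutter* on a compact set $\mathscr P$ consists of a test function $u$ at some $g_j$, a relatively open set $\mathscr Y$, a closed set $\mathscr G$ with $\mathscr Y\subset\mathscr G\subset\mathscr P$, and a ridge sum $F$ following $g_j$, such that
$$\inf_{\mathscr Y}F>0>\sup_{\mathscr P\setminus\mathscr G}F .$$

A cutter will impose $u\le0$ on $\mathscr Y$, approximately, and nothing outside $\mathscr G$.

**Proposition 2.** *Let a based chain have a strict initial segment $g_0,\dots,g_k$ for which $\mathscr P=\{g_0\ge0,\dots,g_k\ge0\}$ is compact. Consider finitely many cutters $(u_i,\mathscr Y_i,\mathscr G_i,F_i)$ on $\mathscr P$, at members of index at least $k$. Put*
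$$\mathscr O=\bigcup_i\{x\in\mathscr Y_i: u_i>0,\ Lu_i\ne0\}.$$
*Let $\mathscr E\subset\mathscr U\subset\mathscr P$, with $\mathscr E$ compact, $\mathscr U$ open, and all members positive on $\mathscr U$. Assume that:*

1. *$\mathscr P\setminus\mathscr U\subset\mathscr O$;*
2. *each set $\{x\in\mathscr G_i:u_i\ge0\}$ misses $\mathscr E$ and lies in $\mathscr O\cup\{x\in\mathscr Y_i:Lu_i<0\}$.*

*Then $h$ is an HOBF with smooth gains, $\mathscr E\subset\mathscr C\subset\mathscr U$, and $\psi_r>0$ on $\mathscr C$. Its degree exceeds the length of the chain by at most an absolute constant times the total number of terms in the $F_i$.*

*Proof.* Let $\mathscr O_i=\{x\in\mathscr Y_i:u_i>\delta,\ |Lu_i|>\delta\}$ and $\mathscr T=\mathscr P\setminus\bigcup_i\mathscr O_i$. By compactness, we can fix $\delta>0$ so that $\mathscr T\subset\mathscr U$ and, for each $i$, every point of $\mathscr T$ satisfies one of

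- (a) $x\notin\mathscr G_i$;
- (b) $u_i<-\delta$;
- (c) $x\in\mathscr Y_i$ and $Lu_i<-\delta$.

We can also require every point of $\mathscr E$ to satisfy (a) or (b). These sets now stay fixed, and all later changes of $u_i$ and $Lu_i$ will total less than $\delta/2$.

We process the cutters in turn while maintaining three properties:

- all members are positive on $\mathscr E$;
- at each point of the closure of a processed $\mathscr O_i$, some member is negative;
- at each point of $\mathscr T$, some member is negative or the last member is positive.

They hold initially and survive slight changes.

For cutter $i$, apply Lemma 1 to $u_i$ and $MF_i$, with $\phi$ from Lemma 2. Append $N$ steps $1+\Lambda\omega^{-1}L$. With $\nu=L\tilde u_i$, the last $N+1$ members are
$$\tilde g+e^{M\tilde F_i}\nu^d\,\Phi_j(\omega\tilde u_i)+O(1/\omega),\qquad \Phi_j=(1+\Lambda\nu\,\partial_s)^j\phi^{(d)},\quad 0\le j\le N. \tag{5}$$
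Choose $\Lambda$ large. For $|\nu|\ge\delta/2$, Lemma 2 then gives $\min_j\Phi_j(s)\le-\eta/2$ when $s\ge-s_0$. Since $N$ is odd, it also gives $\Phi_N(s)\ge0$ when $s\le-s_0$ and $\nu\le-\delta/2$.

Next take $M$ large, then the slight changes small, and finally $\omega$ large. On $\overline{\mathscr O_i}$, one of the functions (5) is negative. In cases (a) and (b), all of them are arbitrarily close to the old last member. In case (c), either one of them is negative, or the last is at least the old last member minus an arbitrarily small amount. The three properties are thus maintained.

After the final cutter, make the chain strict. The initial segment has not changed. Hence the set $\mathscr C$ on which all members are nonnegative is compact, and $\mathscr E\subset\mathscr C\subset\mathscr T$. The last member is positive on $\mathscr C$. One more step $1+\tau L$ with small $\tau>0$ gives a function $\psi_r$ that is positive on $\mathscr C$, and therefore on a neighborhood of it. ∎

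## IV. HOBFs of bounded degree

### A. Recovering the amplitude of a carrier

We now assemble a surface that the flow crosses inward, using a fixed number of level sets. The frequency of the carrier (4) varies with the state, so the construction must work for all frequencies at once.

**Definition 4** (Box). A *box* is a set $\{u>0,w_1>0,\dots,w_l>0\}$, where $u$ is a test function and the *gates* $w_i$ are continuous. Its *closed version* uses weak inequalities. A finite family of boxes is *regular* on a compact set if the following holds there: whenever a point lies in the closed version of a box but in none of the boxes, that box has all gates positive and $Lu<0$ at the point.

By compactness, regularity survives $C^1$-small changes of the test functions and $C^0$-small changes of the gates.

**Proposition 3.** *Let $v$ be a member of a chain, and let $B$ be a ridge sum with $t$ terms following $v$. Suppose that $Lv\ne0$ and $LB<0$ on a compact set $\mathscr K$, and let $\delta>0$. By adding at most $2t+17$ steps and changing the old members slightly, one obtains eight boxes such that:*

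1. *they cover $\mathscr K\cap\{B\ge\delta\}$, and their closed versions miss $\mathscr K\cap\{B\le-\delta\}$, where $B$ is the original function;*
2. *they are regular on $\mathscr K$.*

*Their test functions and gates are ridge sums following $v$. Each box has at most two gates. At most one of these has two terms, and the others have one.*

*Proof.* **The carrier.** Construct $y$ as in (4), with $u=v$ and $F=MB$. Write $\nu=L\tilde v$, $R=|Z|$, $a=LR/R$ and $\Omega=\omega\nu+\operatorname{Im}(LZ/Z)$. Direct differentiation gives, on $\mathscr K$,
$$L^2y+\sigma Ly+Wy=O^*(\omega^{-3}),$$
where
$$\sigma=-2a-L\Omega/\Omega,\qquad W=\Omega^2-La-a^2-\sigma a=\omega^2\nu^2+O(\omega).$$
Put $\kappa=LW/W$ and $\gamma=2\sigma+\kappa$. As $\omega\to\infty$, the functions $\sigma,\kappa$ converge with all derivatives, and $\kappa\to2L\nu/\nu$. Also, $\log R$ can be made arbitrarily $C^1$-close to $MB+(d+5)\log|Lv|$. We can therefore fix $M$ so large that, for all large $\omega$,
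$$\sigma\ge2+|\kappa|,\qquad R\le\tfrac12\ \text{ where }B\le-\delta,\qquad R\ge2\ \text{ where }B\ge\delta .$$
In particular, $\gamma\ge4$. Fix a constant $\Gamma\ge4|\sigma-\kappa|$ valid for all large $\omega$.

**The boxes.** Define
$$q=Ly,\qquad p=1-y^2,\qquad P=Wp,\qquad D=q^2-P .$$
Then $q=O(\omega)$ and $D/W=R^2-1+o(1)$. Let $z_*=2\omega\max_{\mathscr K}|\nu|$, and define $y_*\in(0,1)$ by $y_*/\sqrt{1-y_*^2}=2z_*$. Where $|y|\le y_*$, the function $P$ has a positive lower bound independent of $\omega$.

Append the four members
$$\arcsin y,\qquad z=L\arcsin y+\frac{y}{\sqrt{1-y^2}}=\frac{q+y}{\sqrt p},\qquad Lz,\qquad L^2z .$$
The two functions of $y$ used here are extended from a neighborhood of $[-y_*,y_*]$ to odd increasing diffeomorphisms of $\mathbb R$, so these are chain steps. We use the boxes
$$\begin{aligned}
\mathscr X_0&=\{y>y_*\}, & \mathscr X_1&=\{z>z_*,\ y>\tfrac12\},\\
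\mathscr X_2&=\{Lz>0,\ y>\tfrac12,\ q>0\}, & \mathscr X_3&=\{L^2z>0,\ q>\tfrac12+\Gamma p\},
\end{aligned}$$
and their mirror images under $y\mapsto-y$. In each box, the first inequality specifies the test function. By symmetry it suffices to examine these four.

For $|y|\le y_*$, write $Lz=p^{-3/2}N_2$ and $L^2z=p^{-5/2}N_3$. Then $N_2=pLq+yq^2+q$ and $N_3=pLN_2+3yqN_2$. Substituting the equation for $y$ gives, up to errors $O^*(\omega^{-2})$,
$$\begin{aligned}
LD&=-2\sigma q^2-\kappa P,\\
N_2&=yD+(1-\sigma p)q,\\
LN_2&=qD+(\sigma-\kappa)yP-Wy+\xi q,\\
N_3&=HD+yq^2(2-\gamma p)+\xi pq,
\end{aligned} \tag{6}$$
where
$$H=(1+2y^2)q+y-(\sigma-\kappa)yp,\qquad \xi=p(\sigma^2-L\sigma)-\sigma .$$
If $q\ge\frac12+\Gamma p$, then
$$H\ge(1+2y^2-2|y|)q-q/4\ge q/4. \tag{7}$$

**Claim 1:** Statement 1) holds for large $\omega$.

Suppose $R\ge2$, so that $D\ge2W$. If $|y|>y_*$, the point lies in $\mathscr X_0$ or its mirror image. Otherwise $q^2\ge2W$, and by symmetry we may take $q>0$. Then (6) and (7) give $N_3\ge qW/2-O(q^2)>0$, so the point lies in $\mathscr X_3$.

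Suppose $R\le\frac12$, so that $p\ge\frac12$ and $D\le-W/2$. Then $|y|<y_*$ and $|z|\le\sqrt W+2<z_*$. By (6) and (7), $N_2<0$ if $y\ge\frac12$, and $N_3<0$ if $q\ge\frac12+\Gamma p$. This proves the claim.

**Claim 2:** For large $\omega$, the regularity condition holds, with two possible exceptions. For $\mathscr X_1$, it may fail where $Lz=0$ and the gates of $\mathscr X_2$ are positive. For $\mathscr X_2$, it may fail where $L^2z=0$ and the gate of $\mathscr X_3$ is positive.

Consider a point of $\mathscr K$ in none of the eight boxes, so that $|y|\le y_*$. We treat each closed box that might contain it. To obtain uniformity, it suffices to consider sequences of such points with $\omega\to\infty$, along which $|q|$ is bounded or tends to infinity. If both $q$ and $P$ are bounded, then $p\to0$. Along a subsequence $y\to\pm1$, and (6) becomes
$$N_2=y(q^2-P)+q+o(1),\qquad N_3=3q^2(q+y)-(3q+y)P+o(1). \tag{8}$$

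*Box $\mathscr X_0$.* Here $y=y_*$. If $q\ge0$, then $z\ge2z_*$ and the point lies in $\mathscr X_1$. Hence $Ly<0$.

*Box $\mathscr X_1$.* If $y=\frac12$, then $z\ge z_*$ gives $D\ge2W$ and $q>0$, so the point lies in $\mathscr X_3$ as in Claim 1. Hence $y>\frac12$ and $z=z_*$. If $q>0$, then $Lz\le0$ because the point is not in $\mathscr X_2$, and equality is the first exception. If $q\le0$, then $0<q+y=z_*\sqrt p\le1$, so $p\to0$ and
$$N_2=q(yq+1)-yP+o(1)<0 .$$

*Box $\mathscr X_2$.* If $q=0$, then $N_2=-yP+o(1)<0$, which is excluded. If $y=\frac12$, then $N_2\ge0$ gives $D\ge2(\frac34\sigma-1)q-o(1)$. Hence $q\to\infty$ and
$$N_3/q^2\ge\tfrac32\sigma-\tfrac38\kappa-2+o(1)>0,$$
which places the point in $\mathscr X_3$. Both gates are therefore positive, and $N_2=0$.

If $q>\frac12+\Gamma p$, then $L^2z\le0$ because the point is not in $\mathscr X_3$, and equality is the second exception. Otherwise $q$, $D$ and $P$ are bounded. Then $LN_2=-Wy+O(1)<0$, so $L^2z<0$.

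*Box $\mathscr X_3$.* Suppose $q=\frac12+\Gamma p$. By (7) and $N_3\ge0$, $P$ is bounded, so $q\to\frac12$ and (8) applies. If $y\to-1$, then $N_3<0$. If $y\to1$, then $P\le\frac9{20}+o(1)$, so $N_2=\frac34-P+o(1)>0$ and the point lies in $\mathscr X_2$. Both cases are excluded.

Thus the gate is positive, $N_3=0$, and $D=O(q)$. It remains to show that $LN_3<0$.

If $q$ is bounded, then $D=-2yq^2/(3q+y)+o(1)$, and differentiating (6) gives
$$\frac{LN_3}{W}=-3yD-4q+o(1)=-\frac{2q(3q+2y)}{3q+y}+o(1).$$
This is negative when $y\to1$. It is also negative when $y\to-1$, since (8) then forces $q\ge1-o(1)$.

If $q\to\infty$, the following hold up to $o(1)$:
$$\frac{q^2}{W}=p,\quad \frac{Lq}W=-y,\quad \frac Hq=1+2y^2,\quad \frac Dq=-\frac{y(2-\gamma p)}{1+2y^2},$$
$$\frac{LD}W=-\gamma p,\qquad \frac{LH}W=4yp-y(1+2y^2).$$
Also $L(\xi pq)=O(q^2)=o(Wq)$. Differentiating (6) gives
$$\begin{aligned}
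\frac{LN_3}{Wq}&=-\gamma p(1+2y^2)+2\gamma y^2p+(2-\gamma p)\Big(p-y^2-\frac{4y^2p}{1+2y^2}\Big)+o(1)\\
&=-\frac{2(\gamma p^2+4y^2-1)}{1+2y^2}+o(1).
\end{aligned}$$
This is negative because $\gamma p^2+4y^2-1\ge2p^2+4y^2-1=1+2y^4$. Claim 2 follows.

**Removing the exceptions.** Fix $\omega$. Add a small positive constant to the test functions of $\mathscr X_3$ and its mirror image. This covers the second exception and, by compactness, preserves the conditions for these two boxes. Then do the same for $\mathscr X_2$ and its mirror image, which covers the first exception. The family is now regular, and statement 1) still holds.

Finally, insert the member $y^+=y+\tau Ly$ after $y$, with $\tau>0$ small. The later members change slightly, and $q=(y^+-y)/\tau$ is now a ridge sum with two terms. ∎

### B. The degree bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider (1), with $A$ Hurwitz and $(A,c^\top)$ observable. Let $\tau>0$ and $k$ be such that $I+\tau A$ is invertible and*
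$$\mathscr P=\{x: c^\top(I+\tau A)^jx\le1,\ 0\le j\le k\}$$
*is bounded. Let $V$ be a positive definite quadratic form with $LV$ negative definite and $\{V\le1\}\subset\operatorname{Int}\mathscr P$. Then, for every $\varepsilon\in(0,\frac12)$, $h$ is an HOBF with smooth gains and degree*
$$r\le k+Cn^3,$$
*such that $\psi_r>0$ on $\mathscr C$ and*
$$\{V\le1-\varepsilon\}\subset\mathscr C\subset\{V<1+\varepsilon\}.$$
*Suitable $\tau$ and $V$ always exist with $k=n$. Hence the least degree giving a compact safe set lies between $n+1$ and $n+Cn^3$.*

*Proof.* Decrease $\varepsilon$ so that $\mathscr K=\{V\le1+3\varepsilon\}\subset\operatorname{Int}\mathscr P$. Put $\mathscr E=\{V\le1-\varepsilon\}$ and $\mathscr U=\{V<1+\varepsilon\}$.

*1) Quadratic forms as ridge sums.* Let the last member of a chain be affine, with an observable linear part $\ell$. As $\tau_1,\dots,\tau_{n-1}$ range over small positive numbers, the scalar multiples of $\prod_i(1+\tau_iL)\ell$ contain an open set of linear forms. The squares of the forms in an open set span all quadratic forms. So in $n-1$ steps we can enlarge any proper span of squares, and observability is retained. After $O(n^3)$ steps, every quadratic form is a ridge sum with at most $n(n+1)/2$ terms. Call these steps a *spanning block*.

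Start with $g_j=(1+\tau L)^jh$ for $j\le k$, which defines $\mathscr P$. Append $n$ small linear steps and a spanning block. This *initial part* is strict and based. If its added steps are small enough, its members are positive on $\mathscr K$.

Call its last member $v_0$. Append $v_i=Lv_{i-1}$ for $1\le i\le n$, followed by a second spanning block. The $v_i$, $i\ge1$, are independent linear forms.

*2) Boxes around the ellipsoid.* Choose $b>0$ such that $\max_{i\ge1}v_i^2\ge4b$ wherever $V\ge\frac12$. Set
$$B_i=V-1+\lambda v_i^2,\qquad \mathscr K_i=\mathscr K\cap\{v_i^2\ge b\}.$$
Take $\lambda>0$ so small that $LB_i<0$ on $\mathscr K_i$ and $\lambda v_i^2<\varepsilon/2$ on $\mathscr K$. Let $0<\delta<\min(\varepsilon,\lambda b)/2$.

Apply Proposition 3 successively to $v_{i-1}$, $B_i$ and $\mathscr K_i$, with tolerance $\delta/2$. Make each change small enough to preserve the hypotheses of the later applications and the conclusions of the earlier ones. In the rest of this step, $v_i$ and $B_i$ denote the original functions. Let $\tilde v_i$ be the changed member, chosen so that $|\tilde v_i^2-v_i^2|<b$ on $\mathscr K$. Add the gate $\tilde v_i^2-2b$ to each box of family $i$. Within $\mathscr K$, this confines its closed version to $\mathscr K_i$.

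The $8n$ boxes cover $\mathscr K\setminus\mathscr U$, as one sees by choosing $i$ with $v_i^2\ge4b$. Their closed versions miss $\mathscr E$, where every $B_i<-\delta$.

They are also regular on $\mathscr K$. Only the new gates need checking. Suppose the new gate vanishes at a point of a closed box of family $i$. Then $v_i^2<3b$ and $B_i>-\delta$, so $V>\frac12$. Some $l$ therefore has $v_l^2\ge4b$ and $B_l>B_i+\lambda b>\delta$. The point lies in a box of family $l$.

*3) From boxes to cutters.* By regularity and compactness, there is $\theta>0$ with the following property. If a point of $\mathscr K$ lies in a closed box, and has $Lu\ge0$ or some gate at most $\theta$, then it lies in a box whose test function and gates all exceed $\theta$.

Consider a box of family $i$. There is a ridge sum $F$ following $v_{i-1}$, with $O(1)$ terms, such that on $\mathscr K$
$$F\ge1\ \text{ if all gates are }\ge\theta,\qquad F\le-1\ \text{ if some gate is }\le\theta/2 .$$
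Indeed, let $w_0$ be the two-term gate, or $w_0=\theta$ if there is none. Take $F=4w_0/\theta-3-\Lambda\sum\vartheta(w)$, summing over the other gates. Here $\Lambda$ is large, and $\vartheta\ge0$ is smooth, equal to $1$ below $\theta/2$ and to $0$ above $\theta$.

We associate two cutters with the box.

- The *deep cutter* treats $u$ as one more gate in $F$. Its test function is $v_{i-1}$ plus a constant that makes it positive on $\mathscr K$. Its set $\mathscr Y$ is where $u$ and all gates exceed $\theta$, and $\mathscr G$ is where they are all at least $\theta/2$. Note that $Lv_{i-1}\ne0$ there.
- The *boundary cutter* has test function $u$. Its set $\mathscr Y$ is where all gates exceed $\theta$, and $\mathscr G$ is where they are all at least $\theta/2$.

The ridge sum of a boundary cutter must follow $u$. To obtain one, construct (4) from $v_{i-1}$ and $MF$, and append $\omega^{-1}Ly$. For large $M$, and then large $\omega$, the ridge sum $y^2+(\omega^{-1}Ly)^2-2$ exceeds $1$ on $\mathscr Y$ and is below $-1$ on $\mathscr K\setminus\mathscr G$.

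By the choice of $\theta$, a point of a closed box lies either in the set $\mathscr Y$ of a deep cutter, or in the set $\mathscr Y$ of its own boundary cutter with $Lu<0$. This gives assumptions 1) and 2) of Proposition 2 on $\mathscr K$. With the sets held fixed, these assumptions and the inequalities of Definition 3 survive slight changes. We can therefore add the $8n$ carriers one after another.

*4) Passing from $\mathscr K$ to $\mathscr P$.* Proceeding along the chain after its initial part, add a large constant to each member. We can make every member positive on $\mathscr K$, with each resulting $\beta_j$ positive at $\frac12\min_{\mathscr K}g_j$. Redefine $\beta_j$ to the left of this point so that it is smooth, nondecreasing and zero at zero. The chain is now based, and near $\mathscr K$ its members have changed only by constants.

For each cutter above, intersect $\mathscr Y$ with $\operatorname{Int}\mathscr K$ and add $\mathscr P\setminus\operatorname{Int}\mathscr K$ to $\mathscr G$. Then add $n$ *outer cutters*. Their test functions are $g_k,\dots,g_{k+n-1}$, shifted to be positive on $\mathscr P$. They all use
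$$\mathscr Y=\mathscr P\cap\{V>1+2\varepsilon\},\qquad \mathscr G=\mathscr P\cap\{V\ge1+\varepsilon\},\qquad F=V-1-\tfrac32\varepsilon,$$
where $F$ is formed from the first spanning block. The linear forms $Lg_k,\dots,Lg_{k+n-1}$ are independent, so $\mathscr P\cap\{V>1+2\varepsilon\}\subset\mathscr O$. All hypotheses of Proposition 2 now hold on $\mathscr P$.

*5) Counting.* The spanning blocks use $O(n^3)$ steps. Each of the $n$ applications of Proposition 3 and each of the $n$ outer cutters uses $O(n^2)$. The remaining carriers and cutters use $O(n)$ in total. Hence $r\le k+Cn^3$.

For the last assertion, take $\tau$ so large that $I+\tau A$ is Hurwitz. Its characteristic polynomial has positive coefficients $p_0,\dots,p_n$, and $\sum_jp_jc^\top(I+\tau A)^jx=0$. With $k=n$, each term of this sum is bounded above on $\mathscr P$, and hence also below. By observability, $\mathscr P$ is bounded. A large multiple of any strict quadratic Lyapunov function serves as $V$. The lower bound is Proposition 1. ∎

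**Remark 1.** The damping and the accuracy $\varepsilon$ affect the sizes and frequencies of the gains, but not the bound on their number. We give no bounds on their derivatives or on the neighborhood where $\psi_r>0$. Proposition 1 shows that they cannot be replaced by polynomials of a fixed degree.

## V. An application to lightly damped oscillators

With $k=n$, the polytope $\mathscr P$ may be small. For an oscillatory plant with fixed frequencies, a larger constant $k$ avoids this.

**Corollary 1.** *Let $A_0$ be invertible and skew-symmetric, with largest frequency $\omega_{\max}$ and with $(A_0,c^\top)$ observable. Let $0<\rho<1/\|c\|$. There is an integer $\bar r=\bar r(A_0,c,\rho)$ such that, for every $s\in(0,1]$, $h$ is an HOBF of degree at most $\bar r$ for*
$$\dot x=(A_0-sI)x,$$
*with a compact, asymptotically stable safe set containing $\{\|x\|\le\rho\}$. Linear gains require degree at least $\pi\omega_{\max}/s$, whatever the safe set.*

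*Proof.* Put $A=A_0-sI$. For $x\ne0$, the function $c^\top e^{tA_0}x$ is a nonzero trigonometric sum with mean zero, so it is positive at some $t\ge0$. By compactness, there are $T,a>0$ such that
$$\max_{0\le t\le T}c^\top e^{tA}x\ge a\|x\|\qquad\text{for all }x\text{ and all }s\in[0,1].$$
Take $\tau=T/k$. As $k\to\infty$, the difference $(I+\tau A)^j-e^{j\tau A}$ tends to zero, uniformly in $j\le k$ and $s\in[0,1]$. Also $\|e^{tA}\|\le1$ for $t\ge0$.

Fix $\rho<\rho'<1/\|c\|$. For one sufficiently large $k$, independent of $s$, the matrix $I+\tau A$ is invertible, and $\mathscr P$ is bounded and contains $\{\|x\|\le\rho'\}$ in its interior. Apply Theorem 1 with $V=\|x\|^2/\rho'^2$ and small $\varepsilon$. Asymptotic stability follows from [1, Proposition 3]. For linear gains, Proposition 1 gives $r\ge\pi/\arctan(s/\omega_{\max})\ge\pi\omega_{\max}/s$. ∎

## VI. Conclusion

For Hurwitz linear systems with an observable affine constraint that is strict at the origin, the least degree of an HOBF with a compact safe set lies between $n+1$ and $O(n^3)$. In every dimension $n\ge2$, no bound of this kind holds for linear gains or for polynomial gains of a fixed degree. The general gains allowed in [1] thus shorten certificates by an unbounded factor. The exact growth in $n$, the trade-off between degree and conditioning, and the corresponding question for nonlinear dynamics remain open.
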